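# Why are d+1 rounds enough when eavesdropping Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Neglia showed that, when a least squares model with $d$ features is trained by full-batch FedAvg, an eavesdropper recovers a client's optimal local model from $d+1$ exchanges in $O(d^3)$ operations, whatever the number of local steps. Their proof and its later versions first identify the client's update map or its inverse. We remove this step. By a symmetry of the updates, each exchange after the first gives one explicit linear equation in the local model itself, and $d$ such equations determine it. The proof uses two nondegeneracy conditions that are implicit in the original argument and cannot be dropped. We also reprove the accompanying lower bound, and show that exactly $d+1$ exchanges are needed for almost all datasets.

## 1 Introduction

In federated learning (FL), clients keep their data and exchange models with a server [1]. These models can still reveal the one a client would have trained alone. Xu and Neglia [2] named this threat the *local model reconstruction attack*. Their main theorem [2, Observation 1] says that, for least squares regression with full batches, the attack is exact after $d+1$ exchanges and costs $O(d^3)$ operations. They complement it with an $\Omega(d)$ lower bound [2, Observation 2].

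The existing proofs go through system identification. In [2], and again in [3, Proposition 1], the adversary solves $d$ linear systems to find the $d(d+1)$ coefficients of the client's affine update map, and then computes the zero of that map. The simplest version we know is due to Diana et al. [4, Algorithm 2 and Proposition 2]. They fit the $d(d+1)$ coefficients of the inverse map in one regression and keep its intercept. Computing only that intercept amounts to Wolfe's secant method [5], which solves for $d+1$ auxiliary weights and then combines the observed models. Outside FL, Farokhi et al. [6] had earlier considered an eavesdropper who identifies a whole quadratic objective from gradient iterates.

In this paper, nothing is identified except the local model. First, we write down $d$ linear equations whose unknowns are its $d$ coordinates and whose coefficients are read off the messages (Sec. 3.1). This is the entire proof. Second, we give a short version of the lower bound (Sec. 3.2). Appendix A, which neither proof uses, settles the degenerate cases.

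The identity behind the equations is classical. It is Maxwell–Betti reciprocity in mechanics, and the hyperplanes it defines are the conjugate hyperplanes of quadratic optimization [7]. Our contribution is to notice that it replaces the identification step of [2–4].

## 2 Motivation

Client $c$ holds a design matrix $\mathbf X\in\mathbb R^{m\times d}$ of rank $d$ and labels $\mathbf y\in\mathbb R^m$. Its loss is
$$\mathcal L_c(\theta)=\frac1m\|\mathbf X\theta-\mathbf y\|^2 .$$
The matrix $\mathbf H=\mathbf X^T\mathbf X$ is positive definite, so the loss has a unique minimizer $\theta_c^*$, the *optimal local model*.

In full-batch FedAvg, the client receives a model, applies $E\ge1$ steps $\theta\leftarrow\theta-\eta\nabla\mathcal L_c(\theta)$ with $\eta>0$, and returns the result. The adversary observes $d+1$ such exchanges, not necessarily in consecutive rounds. We write $\theta_0,\dots,\theta_d$ for the models received by the client, and $\Delta_t$ for $\theta_t$ minus the returned model. The adversary need not know $\eta$, $E$ or $m$.

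The statement in [2] mentions only the rank of $\mathbf X$, but its proof needs two more conditions.

**(A)** The vectors $\theta_1-\theta_0,\dots,\theta_d-\theta_0$ are linearly independent.

**(B)** If $E$ is even, then $m/\eta$ is not an eigenvalue of $\mathbf H$.

Condition (A) says exactly that the linear systems in [2] have unique solutions. Condition (B) says exactly that the matrix inverted at the end of that proof is invertible, an exception overlooked in [2, Lemma 4]. Together they are equivalent to nonsingularity of the regression matrix of [4], whose rows are $(\Delta_t^T,1)$.

If either condition is omitted, the statement is false already for $d=m=1$.

- *Without (A).* Let $E=1$, and let client $c$ hold the sample $(x,y)=(1,2)$ or the sample $(2,1)$. A second client of equal weight holds $(1,-2)$. Training started at $0$ stays at $0$. All messages are the same in the two cases, but $\theta_c^*$ is $2$ in one and $1/2$ in the other.
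- *Without (B).* Let $x=1$, $\eta=1$ and $E=2$. The client returns every model unchanged, whatever its label.

Both conditions hold for almost all datasets (Observation 4). When they fail, the local model can still be computed in $O(d^3)$ operations from the first $d+1$ exchanges, provided those exchanges determine it at all (Observation 3). We therefore cover every instance on which the printed statement is true.

## 3 Local model reconstruction

### 3.1 Exact reconstruction for least squares regression in FedAvg

---
**Algorithm 1** Reconstruction by symmetry

*Input:* $(\theta_t,\Delta_t)$ for $t=0,\dots,d$.

Return the solution $z\in\mathbb R^d$ of
$$(\Delta_t-\Delta_0)^Tz=\Delta_t^T\theta_0-\Delta_0^T\theta_t,\qquad t=1,\dots,d. \tag{1}$$

---

**Observation 1** (main theorem of [2]). *Let a client with a rank-$d$ design matrix run full-batch FedAvg for least squares, with any learning rate and any number of local steps. Under (A) and (B), Algorithm 1 recovers $\theta_c^*$ from $d+1$ exchanges in $O(d^3)$ operations.*

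*Proof.* Since $\nabla\mathcal L_c(\theta)=\frac2m\mathbf H(\theta-\theta_c^*)$, each local step multiplies $\theta-\theta_c^*$ by $\mathbf M=\mathbf I-\frac{2\eta}m\mathbf H$. Hence
$$\Delta_t=\mathbf W(\theta_t-\theta_c^*),\qquad \mathbf W=\mathbf I-\mathbf M^E. \tag{2}$$
The matrix $\mathbf W$ is symmetric, so
$$\Delta_t^T(\theta_0-\theta_c^*)=\Delta_0^T(\theta_t-\theta_c^*). \tag{3}$$
This says that $\theta_c^*$ solves (1).

The eigenvalues of $\mathbf W$ are $1-(1-2\eta\lambda/m)^E$, where $\lambda>0$ is an eigenvalue of $\mathbf H$. Such a number vanishes only if $E$ is even and $\lambda=m/\eta$, which (B) excludes. By (A), the rows $\Delta_t-\Delta_0=\mathbf W(\theta_t-\theta_0)$ of (1) are then independent. So $\theta_c^*$ is the only solution, and Gaussian elimination finds it in $O(d^3)$ operations. $\square$

Relation (2), rederived above, and the invertibility of $\mathbf W$ are common to this proof and the earlier ones. The simplification is that the single line (3) replaces the whole reconstruction of $\mathbf W$ or $\mathbf W^{-1}$, and introduces no auxiliary unknowns.

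| Argument | Unknowns solved for | Remaining step |
|---|---|---|
| Identify the update map [2, 3] | $d(d+1)$ coefficients | solve another system |
| Identify its inverse [4] | $d(d+1)$ coefficients | extract the intercept |
| Secant form [5] | $d+1$ weights | combine the models |
| Algorithm 1 | the $d$ coordinates of $\theta_c^*$ | none |

Identity (3) also explains the number $d+1$: one exchange serves as a reference, and each further exchange leaks one equation.

### 3.2 Lower bound for first-order local updates

We now turn to the setting of [2, Observation 2]. Training starts at $0$. Clients access their data only through gradients, at most $E$ per exchange. Their query points and replies are linear combinations of the models they have received and the gradients they have computed. Aggregation keeps at zero any coordinate that is zero in all models so far.

As in [2], the adversary listens from the start and the hard instance is a chain in the style of Nesterov [8, Sect. 2.1.2]. We choose the chain so that its minimizer is evident, and flip one sign to obtain a second dataset of full rank.

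**Observation 2.** *For every $d\ge2$ and every such algorithm, there is a least squares instance with rank-$d$ design matrices in which some client must take part in at least $d/E$ exchanges before the global model can be optimal. At least as many exchanges are needed before the messages determine that client's optimal local model.*

*Proof.* Write $\theta_{[i]}$ for the $i$-th coordinate of $\theta$. Give client $c$ one of the two losses
$$\frac1d\Big[(\theta_{[1]}-1)^2+\sum_{i=2}^{d-1}(\theta_{[i]}-\theta_{[i-1]})^2+(\theta_{[d]}\mp\theta_{[d-1]})^2\Big].$$
Their design matrices are triangular with unit diagonal, and their minimizers are $(1,\dots,1,\pm1)$. Give every other client the loss $\|\theta\|^2/d$.

By induction, after $c$ has computed $k$ gradients, all vectors produced so far are supported on the first $k$ coordinates. The first $d-1$ gradients of $c$ are thus taken at points with $\theta_{[d-1]}=\theta_{[d]}=0$, where the sign has no effect. Until its $d$-th gradient, the two runs coincide and every model has $\theta_{[d]}=0$.

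It remains to check that the global optimum has $\theta_{[d]}\neq0$. The global loss is a positive combination of the local ones. For $i\ge2$, its $i$-th partial derivative is a linear form in $\theta_{[i-1]},\dots,\theta_{[d]}$ with nonzero coefficient on $\theta_{[i-1]}$. Taking $i=d,d-1,\dots,2$ shows that a stationary point with $\theta_{[d]}=0$ must be $0$. But the first partial derivative does not vanish at $0$. $\square$

For fixed $E$ this is the $\Omega(d)$ bound of [2]. The argument there counts one gradient per round, and the later versions [3, 4] assume $E=1$ explicitly. Some dependence on $E$ is unavoidable for general first-order rules: with $d+1$ gradients, a client can run conjugate gradients to termination and send $\theta_c^*$ in its first reply. For FedAvg itself, Observation 4 gives the sharp bound $d+1$ for every $E$.

## 4 Example

Let $\mathbf X$ have rows $(1,0)$, $(0,1)$, $(1,1)$, and let $\mathbf y=(1,2,3)$, so that $\theta_c^*=(1,2)$. Take $\eta=3/8$ and $E=2$. Three received models and the resulting updates are as follows.

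| $t$ | $\theta_t$ | $16\,\Delta_t$ |
|---|---|---|
| 0 | $(0,0)$ | $(-19,-26)$ |
| 1 | $(1,1)$ | $(-4,-11)$ |
| 2 | $(2,1)$ | $(7,-7)$ |

After multiplication by $16$, system (1) reads
$$15z_1+15z_2=45,\qquad 26z_1+19z_2=64 .$$
Two exchanges already reveal that the coordinates of the local model sum to $3$. The third gives $z=(1,2)$.

## 5 Conclusion

For least squares regression, an eavesdropper does not have to learn how a client updates models in order to learn its optimum. Symmetry of the updates turns $d+1$ exchanges directly into $d$ linear equations for that optimum. As in the original theorem, the result concerns full batches and exact arithmetic. We make no claim about numerical conditioning or stochastic updates.

## A Complements to Section 3 (Local model reconstruction)

This appendix shows that nothing was lost by assuming (A) and (B). We keep the notation of (2), and recall that (B) is equivalent to invertibility of $\mathbf W$.

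Fix $\eta$ and $m\ge d$. Every pair consisting of a symmetric matrix $\mathbf M'$ with eigenvalues below $1$ and a vector $\theta'$ arises as the step matrix and the optimum of a rank-$d$ dataset with $m$ samples. Indeed, take
$$\mathbf X'=\begin{pmatrix}\big(\tfrac m{2\eta}(\mathbf I-\mathbf M')\big)^{1/2}\\ \mathbf 0\end{pmatrix},\qquad \mathbf y'=\mathbf X'\theta'. \tag{4}$$

The positive half of the next observation is the secant argument of [5]. The negative half uses a perturbation that the observations cannot detect, a standard device in oracle lower bounds [9].

**Observation 3.** *Let $\theta_0,\dots,\theta_{n-1}$ be the models received by client $c$ in its first $n$ exchanges of full-batch FedAvg. If (B) holds and $\theta_c^*$ lies in their affine hull, then $\theta_c^*$ can be computed from these exchanges in $O(nd^2)$ operations. Otherwise, another rank-$d$ dataset for $c$, with the same $m$, $\eta$ and $E$, has a different optimum and produces the same $n$ exchanges.*

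*Proof.* For weights with $\sum_t a_t=1$, relation (2) gives
$$\sum_t a_t\Delta_t=\mathbf W\Big(\sum_t a_t\theta_t-\theta_c^*\Big).$$
In the first case, the system $\sum_t a_t=1$, $\sum_t a_t\Delta_t=0$ is therefore solvable, and every solution satisfies $\sum_t a_t\theta_t=\theta_c^*$. Gaussian elimination finds one in $O(nd^2)$ operations.

For the converse, it suffices to change the optimum while preserving the replies to $\theta_0,\dots,\theta_{n-1}$. By induction on the rounds, the run is then unchanged through the $n$-th exchange.

If (B) fails, choose $u\ne0$ with $\mathbf Wu=0$ and replace $\mathbf y$ by $\mathbf y+\mathbf Xu$. The optimum moves by $u$, and by (2) no reply changes.

Suppose now that (B) holds and $\theta_c^*$ is outside the affine hull. Let $u\neq0$ be the component of $\theta_0-\theta_c^*$ orthogonal to all the $\theta_t-\theta_0$. For small $\varepsilon>0$, the matrix $\mathbf W'=\mathbf W-\varepsilon uu^T$ is invertible. Put $\theta'=\theta_0-\mathbf W'^{-1}\Delta_0$. Then, for every $t$,
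$$\mathbf W'(\theta_t-\theta')=\mathbf W(\theta_t-\theta_0)+\Delta_0=\Delta_t .$$
Moreover $\theta'\ne\theta_c^*$, because $\mathbf W'(\theta_0-\theta_c^*)=\Delta_0-\varepsilon\|u\|^2u\ne\Delta_0$.

Finally, each eigenvalue of the symmetric matrix $\mathbf I-\mathbf W'=\mathbf M^E+\varepsilon uu^T$ has a real $E$-th root below $1$. For even $E$, the eigenvalue is nonnegative and we may take its nonpositive root. For odd $E$, the eigenvalue is itself below $1$ when $\varepsilon$ is small. Hence $\mathbf W'=\mathbf I-\mathbf M'^E$ for a symmetric $\mathbf M'$ with eigenvalues below $1$, and (4) gives the required dataset. $\square$

**Observation 4.** *Fix $\eta$, $E$, the initial model, the clients' sample sizes (each at least $d$), and the selected clients and averaging weights of each round. Suppose that client $c$ is selected at least $d+1$ times. For all datasets outside a set of Lebesgue measure zero, its first $d+1$ exchanges satisfy (A) and (B), while its first $d$ exchanges do not determine $\theta_c^*$.*

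*Proof.* Consider the three determinants
$$\det(\mathbf I+\mathbf M),\qquad \det[\theta_t-\theta_0]_{t=1}^{d},\qquad \det[\theta_t-\theta_c^*]_{t=0}^{d-1}.$$
If the first two are nonzero, then (B) and (A) hold. If the third is nonzero, then $\theta_c^*$ is outside the affine hull of $\theta_0,\dots,\theta_{d-1}$, and Observation 3 applies. All three are rational functions of the clients' data. A nonzero rational function is defined and nonzero almost everywhere, so it suffices to find one instance where none of them vanishes.

Using (4), give all clients the same diagonal matrix $\mathbf M$, with distinct entries in $(0,1)$, and the same optimum, equal to the initial model minus $(1,\dots,1)$. The first determinant is then positive. Let $\mu_1,\dots,\mu_d$ be the diagonal entries of $\mathbf M^E$, and let $r_0<\dots<r_d$ be the first $d+1$ rounds in which $c$ is selected, counted from $0$. Then
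$$\theta_t-\theta_c^*=(\mu_1^{r_t},\dots,\mu_d^{r_t}).$$
If the third determinant vanished, a nonzero polynomial $\sum_{t<d}a_tx^{r_t}$ would have the $d$ positive roots $\mu_1,\dots,\mu_d$. If the second vanished, a nonzero polynomial $\sum_{t\le d}a_tx^{r_t}$ would have the $d+1$ positive roots $\mu_1,\dots,\mu_d,1$. Both are impossible by Descartes' rule of signs, which implies that a nonzero real polynomial with at most $k$ terms has at most $k-1$ positive roots. $\square$

With one client and $E=1$, Observation 4 differs from [6, Theorem 1], which claims that about $d/2$ measurements identify a quadratic objective. The count there treats all the measurement equations as independent. For a symmetric matrix they are not, since $(\theta_s-\theta_0)^T(\Delta_t-\Delta_0)=(\theta_t-\theta_0)^T(\Delta_s-\Delta_0)$ for all $s$ and $t$.
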